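# The Cost of Postponing Step Orderings: A Worst-Case Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Minton, Bresina and Drummond proved that their partial-order planner, UA, never has a larger search tree than their total-order planner, TO. We determine how far this comparison can reverse under depth-first search and iterative sampling. Suppose that goal selection prefers unachievable goals. For any search heuristic that does not look ahead into the operator library, there are problems with $n$-step solutions on which depth-first UA visits $(n!)^{1-o(1)}$ plans with high probability, although *every* depth-first search by TO visits $O(n^5)$. The ratio of the planners' worst depth-first costs never exceeds $n!$. Under the same restrictions, we prove a lower bound for every unambiguous planner, in terms of the number of linearizations it keeps open. Under iterative sampling, with a fixed goal order and no operator choices, UA can need $2^{n^2/4-o(n^2)}$ paths on average where TO needs $1+o(1)$. The constant $1/4$ is optimal.

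## 1. Introduction

A partially ordered plan stands for many totally ordered plans, so a planner that postpones ordering decisions ought to have less searching to do. Minton, Bresina and Drummond (1994) made this intuition precise. They defined two planners, TO and UA, that differ only in how they order steps, and showed that UA's plans partition TO's search tree. Under breadth-first search, each plan of UA does the work of all its linearizations.

For depth-first search and iterative sampling, their evidence was mainly experimental. UA was faster under the first strategy, and the planners were about equal under the second. They attributed the difference to the clustering of solutions, and noted that TO might win if its tree had a higher density of solutions. Several questions remain. Does the smaller tree give any guarantee under these strategies? Would high solution density, or a good ordering heuristic, provide one? Could a better-designed planner keep UA's compression without its risks?

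This paper answers these questions in the worst case. We begin with a family of problems on which, given fail-first goal selection, TO has no bad depth-first run. UA nevertheless visits nearly $n!$ plans, unless its heuristic looks ahead into the library. This happens even though almost all nodes of both trees are solutions. We then show that, under the same assumptions, the loss affects every planner that keeps its plans unambiguous. The number of linearizations, which measures the gain under breadth-first search, becomes a lower bound on the cost of depth-first search.

Finally, we turn to iterative sampling. Here UA can take far longer than it would take to enumerate all of TO's tree, and we find the exact leading constant in the exponent.

## 2. Background

An operator has preconditions, added conditions and deleted conditions, all propositional. Every deleted condition is also a precondition. A plan is an ordered set of operator instances, or *steps*. It includes an initial step that adds the initial state and a final step whose preconditions are the goals. The *length* of a plan excludes these two steps.

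In a totally ordered plan, a precondition is *true* when some earlier step adds it and no intervening step deletes it. A partially ordered plan is *unambiguous* when each precondition has the same truth value in all its linearizations. A *solution* has no false preconditions.

Both planners extend an unfinished plan in three stages.

1. **Goal selection.** A fixed function picks a false precondition $c$ of a step $O_{need}$ from the set of false preconditions.
2. **Operator selection.** The planner branches on the *achievers* of $c$, the library operators that add it, and creates a new step $O_{add}$.
3. **Ordering selection.** The new step is placed before $O_{need}$ and after the last preceding deleter of $c$ (or after the initial step, if there is no such deleter). TO branches on all positions in this interval. UA branches only on the ways of ordering $O_{add}$ against the steps with which it interacts.

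Two unordered steps *interact* if one adds or deletes a precondition of the other, or if one adds what the other deletes. All of UA's plans are unambiguous.

## 3. Terminology

We label each step with its operator and the depth at which it was introduced. We write $e(U)$ for the number of linearizations of a plan $U$. An operator *needs* its preconditions and *consumes* those that it deletes. Logarithms have base 2.

An *unambiguous planner* uses the goal selection and operator selection above, together with any ordering selection of the following kind. Given $U$ and $O_{add}$, it returns unambiguous plans whose linearizations, taken together, are exactly the plans that TO obtains by inserting $O_{add}$ into linearizations of $U$. TO is such a planner. So is UA, by the Mapping and Inverse Mapping Lemmas of Minton et al. Induction on depth gives the following property.

**Correspondence Property:** Let $U$ be a node in the tree of an unambiguous planner. The linearizations of the nodes in $U$'s subtree are exactly the nodes in the subtrees of $tree_{TO}$ rooted at the linearizations of $U$.

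For UA we also use the *Disjointness Property* of Minton et al. With our labels, it says that distinct nodes of $tree_{UA}$ share no linearization.

A plan is *fatal* if it has a false precondition with no achiever. Goal selection is *fail-first* if it picks such a precondition whenever one exists, so that fatal plans are leaves.

*Depth-first search* explores the subtrees of a node's children one after another, in any order, and stops at the first solution. Its *cost* is the number of nodes visited.

A search is *oblivious* if it learns about the library only through operator selection and by being told which plans are fatal. Otherwise its choices may depend arbitrarily on the initial state, the goals, the plans generated so far, and random bits. Random child ordering is oblivious. So is the *min-goals* heuristic, which prefers children with fewer false preconditions.

## 4. A Problem with a Secret

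Our problems have four phases. First the planner introduces steps $A_1,\dots,A_k$, whose order hardly matters. Next it guesses a secret by choosing among $k$ operators. Then a series of *probes* examines the order of the $A$ steps. Only at the end is the guess checked.

Fix $k\ge2$, a set $R\subseteq\{1,\dots,k\}$ of $r\ge1$ *markers*, and a secret $s\in\{1,\dots,k\}$. Let $m=\lceil 5k/\log k\rceil$. The operators of the problem $\Pi(k,R,s)$ are arranged in $n=k+4r+m+2$ *levels*:

$$A_1,\dots,A_k,\quad H,\quad (B_i,Q_i,P_i,N_i)_{i\in R},\quad F,\quad E_1,\dots,E_m .$$

The four levels indexed by a marker $i$ form its probe, and probes appear in increasing order of $i$. Level $H$ contains $k$ operators $H_1,\dots,H_k$. Each $E$ level contains $k$ operators that differ only in name. Every other level contains one operator.

**Tokens.** Every operator of level $\ell$ consumes a token $t_\ell$, which is initially true and has no achiever. A plan with two steps from one level is therefore fatal.

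**Links.** Except at the $N$ levels, every operator of level $\ell$ adds a link $g_\ell$.

- The even-numbered $A$ levels and the $Q$ levels are *forward*. Here $g_\ell$ is initially true, is a goal, and is consumed by the operators of level $\ell-1$.
- The other linked levels are *backward*. Here $g_\ell$ is initially false and is needed by the operators of level $\ell-1$. For $\ell=1$, it is a goal.

There are no other goals. A forward level is inserted somewhere after its predecessor, and a backward level somewhere before it.

**Other conditions.** The propositions $c_i,d_i,u_i,w_i$, for $1\le i\le k$, are initially true. Table 1 shows their use. Note that $t_i$ is the token of $A_i$.

| Operator | Needs | Consumes | Adds |
|---|---|---|---|
| $A_i$ | $u_i$ | | |
| $H_h$ | tokens of all earlier levels | $w_h$ | |
| $B_i$ | tokens of all earlier levels | | |
| $Q_i$ | $c_i$ | $u_i$ | $d_i$ |
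| $P_i$ | $t_i$ | $c_i,\ d_i$ | |
| $N_i$ | $t_i$ | | $c_i$ |
| $F$ | tokens of all earlier levels | every $w_h$ with $h\ne s$ | |

Table 1: Further conditions of the operators

Finally, an operator *watches* $i$ if it needs $d_i$ and adds $c_i$. Each $A_j$ watches every $i\neq j$, and each $H_h$ watches every $i$. A marker $i$ is also watched by every probe operator whose level precedes that of $Q_i$. The whole problem has size polynomial in $n$.

## 5. Depth-First Search

Throughout this section, results about $\Pi(k,R,s)$ assume fail-first goal selection. They hold for any such selection function.

### 5.1 Comparing TO and UA

A probe can be completed in exactly one way in each total order. The step $B_i$ must go first, and $P_i,N_i,A_i,Q_i$ must be consecutive. Every other attempt fails within four extensions. Hence TO can refute a wrong guess quickly, whatever order it chose for the $A$ steps.

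UA reaches the guess with most of that order still open. To complete a probe unambiguously, it must order $A_i$ against every other step. TO made these harmless decisions before the guess and never revisits them. UA makes them after the guess, and must enumerate them all before it can guess again.

**Depth-First Theorem:** Let $r=\lceil k/\log k\rceil$, and assume fail-first goal selection. There is a set $R$ of $r$ markers for which the following hold as $k\to\infty$.

1. For every $s$, every depth-first search by TO solves $\Pi(k,R,s)$ at cost $O(n^5)$.
2. For every oblivious depth-first search by UA, there is an $s$ on which the cost is at least $n!/2^{O(n\log\log n)}$ with probability at least $1-1/k$.
3. In both trees, all solutions have length $n$, and a fraction $1-o(1)$ of all nodes are solutions.

Some restriction like obliviousness is necessary, since a heuristic with the whole library could run TO and steer toward its answer. However, part 2 remains true if the heuristic is shown every operator except $F$.

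The $E$ levels serve only to establish part 3. They show that even density near 1 in both trees gives UA no guarantee.

The separation is essentially the largest possible. Let $W_{TO}$ and $W_{UA}$ be the planners' greatest depth-first costs over all orders of visiting children.

**Ratio Bound:** For every problem, goal selection function and depth limit $n\ge1$, we have $W_{UA}\le n!\,W_{TO}$.

### 5.2 Other Commitment Strategies

One might hope to avoid the loss with a finer test for interaction, or with a planner that adds some orderings early. The next result limits all such designs.

**Commitment Theorem:** Fix $k$ and $r$. Choose the $r$-element set $R$ and the secret $s$ uniformly and independently. Run any unambiguous planner on $\Pi(k,R,s)$, using fail-first goal selection and depth-first search, with both its ordering selection and its child order oblivious. Let $U$ be the first non-fatal plan of length $k+1$ that it visits. Then

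$$\mathbb E[\text{cost}]\ \ge\ \Bigl(1-\frac1k\Bigr)\Bigl(\frac rk\Bigr)^{k-r}\,\mathbb E[e(U)] .$$

Every depth-first search by TO on these problems costs $O(n^5)$.

When $r=k$, the bound is $(1-1/k)\,\mathbb E[e(U)]$. Thus the planner pays for nearly every linearization that it keeps open at the guess. To stay within a polynomial factor of TO, it can keep only polynomially many on average.

## 6. Iterative Sampling

Iterative sampling follows random paths from the root until one ends in a solution. At each node it chooses an achiever uniformly, and then chooses uniformly among the plans that ordering selection produces. Let $p_{TO}$ and $p_{UA}$ be the probabilities that one path succeeds. The expected numbers of paths are their reciprocals.

Suppose that each selected goal has one achiever. Then TO has at most $n!$ plans of length $n$, and reaches each with probability at least $1/n!$. UA has no more plans, but its tree can be much less balanced.

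**Sampling Theorem:**

1. There are problems and a fixed goal order such that each selected goal has at most one achiever, all solutions have length $n$, and
$$p_{TO}=1-O(1/n),\qquad p_{UA}=2^{-n^2/4+O(n\log n)} .$$
2. For any problem and goal selection function, if each selected goal has at most $b$ achievers and $tree_{UA}$ contains a solution of length at most $n$, then
$$p_{UA}\ge b^{-n}\,2^{-n^2/4-O(n)} .$$

In part 1, about $n/2$ steps remain mutually unordered. Each of about $n/2$ later steps must follow all of them, and UA has to make that choice afresh every time. Using min-goals to prune children leaves the stated bounds unchanged.

For part 2, we encode the choices available along a path as triangle-free graphs. The constant $1/4$ comes from counting those graphs.

## 7. Extending the Separation to Small Operators

The operators of Section 4 have up to $O(n)$ conditions, which lets any $A$ step serve as a marker. If we only wish to separate UA from TO, fixed markers suffice, and all probes can share two propositions.

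**Small Operator Theorem:** Assume fail-first goal selection. For every oblivious depth-first search by UA, there are problems with $n$-step solutions and $O(1)$ conditions per operator on which its cost is at least $n!/2^{O(n\log\log n)}$ with probability at least $1/2$. Every depth-first search by TO on these problems costs $O(n^6)$.

## 8. Related Work

The closest work is that of Minton et al. (1994). They observed that the linearizations of one UA plan may be scattered through TO's tree. They also described a hypothetical tree in which unordered solutions and totally ordered failures would favor TO. Our construction exploits the first observation. It supplies explicit problems and a nearly tight bound, and does not rely on a gap in density.

Barrett and Weld (1994) used artificial domains to explain when partial orders help. Veloso and Blythe (1994) and Stone, Veloso and Blythe (1994) gave domains in which the eagerly committed planner PRODIGY outperforms the causal-link planner SNLP. Veloso and Stone (1995) responded with a planner whose commitment strategy can vary. Knoblock and Yang (1994) and Kambhampati, Knoblock and Yang (1995) showed that removing redundancy from a search space need not improve performance.

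It is therefore well known that less commitment can be slower. However, PRODIGY and SNLP also differ in their use of state and of causal links. The planners compared here differ only in ordering selection, and the slower one provably has the smaller tree. We know of no earlier matching bounds for this comparison, and no earlier lower bound of this kind for all unambiguous planners.

Several ingredients are borrowed. UA's repeated failure is a case of thrashing (Mackworth, 1977). The restoration of a deleted condition by $Q_i$ is Chapman's (1987) white knight. Preferring flaws that have no repair is part of standard selection strategies (Gerevini & Schubert, 1996; Pollack, Joslin, & Paolucci, 1997). Langley (1992) compared depth-first search and iterative sampling on abstract trees. The count of triangle-free graphs is due to Erdős, Kleitman and Rothschild (1976).

## 9. Conclusions

The search space theorem for UA has no useful worst-case counterpart for oblivious depth-first search or for iterative sampling. With fail-first goal selection, the first strategy can lose a factor of $(n!)^{1-o(1)}$, and an oblivious unambiguous planner can avoid the loss on our problems only by giving up compression. The second strategy can lose a factor of $2^{(1/4-o(1))n^2}$. Both exponents are optimal in the senses stated above.

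These domains are artificial, and they do not contradict the blocksworld experiments. Our depth-first bounds concern chronological backtracking. They do not cover restarts, dependency-directed backtracking, or planners such as Tweak and SNLP that permit ambiguous plans. They do show that postponing a decision has a cost that tree size does not reveal: it can move a harmless choice below a risky one.

## Appendix A. Proofs

### A.1 The Structure of TO's Tree

Call a plan for $\Pi(k,R,s)$ *clean* if it contains exactly one step from each of the first $\ell$ levels and no others, it has no unfinished probe, and its only false precondition is $g_{\ell+1}$.

**Probe Lemma:** Let $T$ be a clean node of $tree_{TO}$ whose next level is $B_i$. Then $T$ has $O(n^3)$ descendants within four generations. Exactly one node in the fourth generation is non-fatal. It is clean, and it is obtained by putting $B_i$ first and replacing $A_i$ with the consecutive steps $P_i,N_i,A_i,Q_i$.

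**Proof:** We follow the four extensions.

*First extension.* The only achiever is $B_i$. It needs the tokens of all earlier levels, so every position but the first is fatal. In the first position its preconditions are true. The only false precondition is then the link of $Q_i$, at the final step.

*Second extension.* The step $Q_i$ is inserted anywhere after $B_i$. If it precedes $A_i$, then $u_i$ is false at $A_i$ and the plan is fatal. Otherwise, the only false precondition is the link of $P_i$, at $Q_i$. Here we use the fact that no step yet deletes $c_j$ or $d_j$ for $j\ge i$.

*Third extension.* The step $P_i$ is inserted anywhere before $Q_i$. If it follows $A_i$, then $t_i$ is false at $P_i$ and the plan is fatal. Otherwise $P_i\prec A_i\prec Q_i$, and only $c_i$ and $d_i$ can be false. Every step between $P_i$ and $Q_i$, other than $A_i$, watches $i$.

*Fourth extension.* There are two cases.

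- Some watcher lies between $P_i$ and $Q_i$. Then $c_i$ is true at $Q_i$, and $d_i$ is false at exactly these watchers. The only achiever of $d_i$ is $Q_i$, whose level is already represented. All children are fatal.
- The steps $P_i,A_i,Q_i$ are consecutive. This describes exactly one node. Its only false precondition is $c_i$ at $Q_i$, whose last deleter is $P_i$. The achievers are $N_i$ and the watchers of $i$. Each watcher repeats a level, which is fatal. Placing $N_i$ after $A_i$ is fatal because of $t_i$. Placing it between $P_i$ and $A_i$ leaves only the next link false.

The four generations contain at most $n$, $n$, $n^2$ and $n^3+O(n)$ nodes. *Q.E.D.*

**TO Lemma:** A clean node of length $k+1$ has a solution below it if and only if it contains $H_s$. All solutions have length $n$. Every depth-first search by TO costs $O(n^5)$.

**Proof:** By the definition of the links, every node of length at most $k$ is clean and has a child. A node of length $k$ has exactly $k$ non-fatal children, each with some $H_h$ placed first. These are clean. By the Probe Lemma, each has exactly one non-fatal descendant at the end of the last probe.

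Next, $F$ is fatal unless it is placed first. When it is first, it falsifies $w_h$ at $H_h$ exactly when $h\ne s$. If $h=s$, the plan is clean. Each $E$ step then has a single position, and every choice of $E$ operators gives a solution of length $n$.

Thus every node of length at most $k$ has a solution below it. A depth-first search descends directly to length $k$ and never leaves the subtree it finds there. It visits $O(k^2)$ children, $O(krn^3)$ nodes in probes, $O(kn)$ nodes at level $F$, and $m$ further nodes. *Q.E.D.*

### A.2 Forcing and Counting Lemmas

The *pattern* of an ordering of the $A$ steps records the relative order of each pair $A_i,A_j$ with $i\in R$.

**Forcing Lemma:** Let $U$ be a non-fatal node of length $k+1$ in the tree of any unambiguous planner. The subtree of $U$ has at least as many nodes as there are patterns among the linearizations of $U$.

**Proof:** Let $T$ be a linearization of $U$, and let $T^*$ be its non-fatal descendant at the end of the last probe. By correspondence, $T^*$ linearizes some node $V$ below $U$. Since $V$ is unambiguous, all its linearizations are non-fatal nodes of $tree_{TO}$.

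In each of these linearizations, the neighbors of each marker step $A_i$ are $N_i$ and $Q_i$. This follows from the Probe Lemma, since later probes insert steps only at the front or next to other markers.

Suppose that $A_i$, with $i\in R$, were unordered in $V$ with respect to some $A_j$. List the steps that precede either of them, then these two, and then the remaining steps. This gives a linearization in which $A_i$ and $A_j$ are adjacent, a contradiction. Hence all linearizations of $V$ have the pattern of $T$, and different patterns give different nodes. *Q.E.D.*

**Counting Lemma:** Let $S$ be a set of orderings of $A_1,\dots,A_k$. For a uniformly random $r$-element set $R$, the expected number of patterns in $S$ is at least $|S|(r/k)^{k-r}$.

**Proof:** In an ordering $T$, the markers divide the other steps into runs of lengths $\rho_0,\dots,\rho_r\ge0$. Exactly $\prod_j\rho_j!$ orderings have the pattern of $T$. The number of patterns in $S$ is therefore at least $\sum_{T\in S}1/\prod_j\rho_j!$.

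For fixed $T$, the sets $R$ correspond bijectively to the sequences $(\rho_0,\dots,\rho_r)$ with sum $k-r$. By the multinomial theorem,

$$\mathbb E\Bigl[\frac1{\prod_j\rho_j!}\Bigr]=\binom kr^{-1}\frac{(r+1)^{k-r}}{(k-r)!}=\frac{r!}{k!}(r+1)^{k-r}\ge\Bigl(\frac rk\Bigr)^{k-r}.$$

Summing over $T\in S$ completes the proof. *Q.E.D.*

### A.3 Proof of the Commitment Theorem

Until it visits $U$, the planner has retrieved only $A$ and $H$ operators. For fixed $k$ and $r$, these operators, the initial state and the goals do not depend on $(R,s)$. Neither does the fatality of any plan generated so far. Hence $U$ is independent of $(R,s)$.

Condition on $U$, and let $H_h$ be its guess. With probability $1-1/k$, independently of $R$, we have $h\ne s$. In that case the subtree of $U$ has no solution, by the TO Lemma and correspondence, so the search visits all of it. The Forcing and Counting Lemmas bound its expected size below by $e(U)(r/k)^{k-r}$. Averaging over $U$ gives the inequality. The bound for TO is in the TO Lemma. *Q.E.D.*

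### A.4 Proof of the Depth-First Theorem

*Part 1* is contained in the TO Lemma.

*Part 2.* Nonconsecutive $A$ steps do not interact. Thus UA has one plan of length $k$, the zigzag

$$A_1\prec A_2\succ A_3\prec A_4\succ\cdots .$$

Each non-fatal child puts some $H_h$ before this zigzag. Listing the odd steps in any order, and then the even steps in any order, gives $\lceil k/2\rceil!\,\lfloor k/2\rfloor!\ge k!/2^k$ linearizations.

By the Counting Lemma, some $R$ gives at least $k!/(2\log k)^k$ patterns. Fix this $R$. Since $n-k=O(k/\log k)$, we have $n!/k!\le n^{n-k}=2^{O(n)}$. By the Forcing Lemma, each non-fatal child has a subtree with at least $n!/2^{O(n\log\log n)}$ nodes.

Only $F$ depends on $s$. The distribution of the first non-fatal child visited is therefore the same for all secrets. Some $H_s$ occurs in this child with probability at most $1/k$. On that secret, with probability at least $1-1/k$, UA exhausts one of these subtrees.

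*Part 3.* The claim about length follows from the TO Lemma and correspondence. In either tree, let $Z$ be the number of non-fatal nodes at level $F$. Each is the root of a complete $k$-ary tree of depth $m$ whose leaves are solutions. These trees contain $Zk^m$ solutions among at most $Zk^m\cdot k/(k-1)$ nodes.

Every other node is at most four generations below a clean node that does not yet contain $F$. At any one length, at most $Z$ of these clean nodes contain $H_s$ or contain no guess, because each has its own non-fatal descendant at level $F$. The guesses are symmetric before $F$, so there are at most $kZ$ clean nodes of that length in all.

A node has at most $2n$ achievers and at most $2^n$ orderings for each. Hence there are at most $Z\,2^{4n+O(\log n)}$ other nodes. This is $o(Zk^m)$, since $k^m\ge2^{5k}$ and $n=(1+o(1))k$. *Q.E.D.*

### A.5 Proof of the Ratio Bound

If no solution lies within the depth limit, both searches are exhaustive and $W_{UA}\le W_{TO}$. Otherwise, for a non-solution node $v$, let $\Delta(v)$ consist of $v$ and the solution-free subtrees rooted at its children.

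For a non-solution node $T$ of $tree_{TO}$, some depth-first search goes directly to $T$, visits all of $\Delta(T)$, and later visits a solution. Thus $|\Delta(T)|\le W_{TO}-1$.

Consider a search by UA that ends along the path $U_0,\dots,U_p$. Apart from $U_p$, it visits only nodes in the sets $\Delta(U_i)$ with $i<p$. By correspondence, each node in $\Delta(U_i)$ has a linearization in $\Delta(T)$ for some linearization $T$ of $U_i$. By disjointness, $|\Delta(U_i)|\le i!\,(W_{TO}-1)$. The cost is therefore at most

$$1+(W_{TO}-1)\sum_{i<n}i!\ \le\ n!\,W_{TO}.$$

*Q.E.D.*

### A.6 Proof of the Sampling Theorem

*Part 1.* Let $k\ge2$, $z=\lceil2\log k\rceil$ and $n=2k+z+1$. Use the operators in Table 2.

| Operator | Needs | Consumes | Adds |
|---|---|---|---|
| $A_i$, $1\le i\le k$ | $q,\ u$ | | $a_i$ |
| $X_j$, $1\le j<z$ | | $x_{j+1}$ | $x_j$ |
| $X_z$ | | $y_1,\dots,y_{k+1}$ | $x_z$ |
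| $Y_j$, $1\le j\le k$ | $y_{j+1}$ | | $y_j,\ q$ |
| $K$ | | $u$ | $y_{k+1}$ |

Table 2: The sampling problem

Initially, everything is true except $a_1,\dots,a_k$ and $x_1$. The goals are all the $a_i$, all the $x_j$, and $y_1$. Goal selection takes the $a_i$ first.

After the $A$ steps are introduced, there is exactly one false precondition until $K$ is inserted. Both planners introduce $X_1,\dots,X_z,Y_1,\dots,Y_k,K$ in that sequence, with

$$X_1\prec\dots\prec X_z\prec K\prec Y_k\prec\dots\prec Y_1 .$$

The result is a solution if every $A_i$ precedes $K$. Otherwise only $u$ is false, and the plan is a dead end.

TO places $X_1$ uniformly among the $A$ steps, and each later $X_j$ uniformly after its predecessor. Each insertion halves the expected number of $A$ steps that follow the newest $X$. The probability that any $A_i$ follows $X_z$ is therefore at most $k2^{-z}\le1/k$. If none does, the path succeeds. Hence $p_{TO}\ge1-1/k$.

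In UA, the $A$ steps interact neither with one another nor with the $X$ steps. A solution must put every $A_i$ before every $Y_j$ and before $K$. Suppose that all choices so far have done so. The next step, $Y_j$ or $K$, follows $X_z$ and precedes the existing $Y$ steps. It is still unordered with respect to every $A_i$, and it interacts with each through $q$ or $u$. There are $2^k$ children, of which exactly one can lead to a solution. Thus

$$p_{UA}=2^{-k(k+1)}=2^{-n^2/4+O(n\log n)}.$$

Siblings have equally many false preconditions until $K$ is inserted. Pruning by min-goals therefore raises $p_{UA}$ only to $2^{-k^2}$, and it does not lower $p_{TO}$.

*Part 2.* Erdős, Kleitman and Rothschild (1976) proved that the proportion of triangle-free graphs on $n$ labeled vertices that are bipartite tends to 1. There are at most $2^n2^{n^2/4}$ bipartite graphs, so there are at most $2^{n^2/4+O(n)}$ triangle-free graphs.

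Fix a path $U_0,\dots,U_p$ to a solution, with $p\le n$. Let $O_j$ be the step introduced in $U_j$, and let $\beta_j$ be the number of plans that ordering selection produces for it. The path has probability at least $b^{-n}/\prod_j\beta_j$.

Let $I_j$ be the set of steps that interact with $O_j$ once it has been placed between the last deleter and $O_{need}$. Each of the $\beta_j$ plans is determined by the members of $I_j$ that precede $O_j$. This set is closed downward within $I_j$ in the order of $U_{j-1}$, so it is determined by its maximal elements. Thus $\beta_j$ is at most the number of antichains of $U_{j-1}$ contained in $I_j$, including the empty one.

Choose one such antichain $J_j$ for every $j$. Form a graph on $O_1,\dots,O_p$ by joining $O_j$ to the members of $J_j$. Different choices give different graphs, since $J_j$ is the set of neighbors of $O_j$ with smaller index.

Suppose that $O_h,O_i,O_j$ formed a triangle, with $h<i<j$. Since $O_h\in I_i$, the steps $O_h$ and $O_i$ are ordered in $U_i$, and hence in $U_{j-1}$. But both belong to the antichain $J_j$, a contradiction.

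All these graphs are therefore triangle-free, and $\prod_j\beta_j\le2^{n^2/4+O(n)}$. *Q.E.D.*

### A.7 Proof of the Small Operator Theorem

Let $r=\lceil k/\log k\rceil$ and $s\in\{1,2\}$. Use tokens and links as in Section 4, with the $n=k+4r+4$ levels

$$M_0,\dots,M_{r+1},\quad A_1,\dots,A_k,\quad H,\quad (Q_j,P_j,N_j)_{1\le j\le r},\quad F .$$

The forward levels are $M_1,\dots,M_{r+1}$, the even $A$ levels, and the $Q$ levels. The $N$ levels have no link, and the rest are backward.

The propositions $c,d,w_1,w_2$ are initially true. Level $H$ has two operators, where $H_h$ consumes $w_h$. The operator $F$ consumes $w_{3-s}$. Each $A_i$ needs $d$ and adds $c$. Each $Q_j$ needs $c$ and adds $d$. Each $P_j$ consumes $c$ and $d$, and each $N_j$ adds $c$.

To *require* $O\prec O'$, we introduce a fresh, initially true proposition that $O$ needs and $O'$ consumes. The opposite order is then fatal. Writing $Q_0$ for $M_0$, we require each consecutive pair in

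$$H_h\prec M_0,\qquad Q_{j-1}\prec P_j\prec M_j\prec N_j,\qquad M_j\prec Q_j\prec M_{j+1}.$$

Every operator has $O(1)$ conditions.

Consider probe $j$ in TO. After non-fatal insertions of $Q_j$ and $P_j$, only $M_j$ and $A$ steps can lie between them. Both $c$ and $d$ are true at $P_j$, either initially or because the previous probe restored them. There are two cases.

- Some $A$ step lies between them. Then only $d$ is false. Its achievers $Q_i$ repeat a level if $i\le j$, and violate $M_i\prec Q_i$ if $i>j$. All children are fatal.
- No $A$ step lies between them. Then only $c$ at $Q_j$ is false. An $A$ operator, or $N_i$ with $i<j$, repeats a level. An $N_i$ with $i>j$ violates $M_i\prec N_i$. The only non-fatal child has $P_j,M_j,N_j,Q_j$ consecutive, and only the next link is false in it.

Each probe therefore has one survivor and $O(n^4)$ nodes. Inserting $F$ gives a solution if the guess is $H_s$. Otherwise it gives a fatal plan with two consumers of $w_{3-s}$. Every node before the guess has a solution below it, and the guess has $O(n)$ alternatives. Hence every depth-first search by TO costs $O(n\cdot r\cdot n^4)=O(n^6)$.

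UA has one non-fatal plan for each guess. Its order is generated by the chain of $M$ steps, the zigzag of $A$ steps, and the relations $A_1\prec M_{r+1}$, $H_h\prec A_k$ and $H_h\prec M_0$.

There are $r+1$ gaps between consecutive $M$ steps. Each odd $A$ step may be placed in any of the first $\lfloor(r+1)/2\rfloor$ gaps, and each even one in any of the last $\lfloor(r+1)/2\rfloor$. This gives at least $(r/2)^k$ ways of ordering the $A$ steps against $M_1,\dots,M_r$.

After the probes, the neighbors of each such $M_j$ are $P_j$ and $N_j$ in every non-fatal total order. The argument of the Forcing Lemma therefore gives at least

$$(r/2)^k\ \ge\ n!/2^{O(n\log\log n)}$$

nodes below each guess. Only $F$ depends on $s$, so for one of the two secrets an oblivious search tries the wrong guess first with probability at least $1/2$. *Q.E.D.*
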